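# A Converse to the Perceptron Mistake Bound: Time-Averaged Learning Curves for Every Teacher on Uniform Binary Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The statistical mechanics of on-line learning predicts the error of a perceptron when the local fields are Gaussian. For binary inputs this excludes teachers with localised weights, and it requires $N\to\infty$ at fixed time. We remove both restrictions, at the price of logarithmic factors, for the time-averaged error of the perceptron rule started from zero with uniform inputs from $\{-1,1\}^N$. For every $N$, every Boolean teacher and every time $t\ge2$, this error lies between $cS(t)/(\ln t)^4$ and $2S(t)$, where $S(t)$ is the value of a static soft-margin problem. The classical mistake bound is thus nearly attained on each individual task. We deduce the learning exponents of power-law and hierarchical teachers. We also find the slowest curve among linearly separable teachers, which is $t^{-(1+o(1))/\log_2\log_2t}$ for $N\ge\log_2t$. For random training sets of size $\alpha N$ we prove a converse without logarithms, under a moment condition on the support vector weights. It shows that storing random labels takes $\Theta(N/(2-\alpha)^2)$ updates for fixed $\alpha$ slightly below $2$ and $N\to\infty$.

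**Contents.** 1 Introduction. 2 Complete Training Sets: Arbitrary Teachers. 3 Complete Training Sets: Explicit Teachers. 4 Complete Training Sets: The Slowest Teachers. 5 Incomplete Training Sets. 6 Bibliographical Notes. Appendix.

## 1 Introduction

### 1.1 The Perceptron and Its Teachers

A teacher assigns an answer $T(\xi)=\pm1$ to each question $\xi$ in a training set $\tilde D\subseteq\{-1,1\}^N$. We put $z=T(\xi)\xi$, and write $\langle\cdot\rangle$ and $\Pr$ for averages and probabilities over $\tilde D$. The student draws questions independently and uniformly from $\tilde D$ and follows the perceptron rule

$$J(0)=0,\qquad J(\mu+1)=J(\mu)+\frac1N\,z(\mu)\,\mathbf 1[J(\mu)\cdot z(\mu)\le0].\tag{1}$$

A constant learning rate would only rescale $J$. The symbols $\mathbb E$ and $\mathbb P$ refer to this process. The error of a weight vector is $E(J)=\Pr(J\cdot z\le0)$, so ties count as errors. After $m$ questions the time is $t=m/N$, and the time-averaged error is

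$$\bar E(t)=\frac1m\sum_{\mu<m}\mathbb E\,E(J(\mu)).$$

Thus $m\bar E(t)$ is the expected number of updates.

The training set is *complete* if it is the whole cube, in which case $E$ is also the generalization error. The teacher is *linearly separable* if $T(\xi)={\rm sgn}(B\cdot\xi)$, where $B\cdot\xi$ never vanishes.

Mace and Coolen [1] review how Gaussian local fields lead to two closed equations and to the law $E\propto t^{-1/3}$. They observe that the Gaussian assumption is false for weight profiles such as $e^{-k}$ or $k^{-a}$ with $a>\frac12$, and they set such cases aside as pathological. We ask what determines the learning curve when no teacher is set aside.

### 1.2 A Static Problem

With $x_\pm=\max(\pm x,0)$, define

$$h(V)=\langle(1-V\cdot z)_+\rangle,\qquad S(t)=\min_{V\in\mathbb R^N}\Big\{h(V)+\frac{|V|^2}{t}\Big\}.\tag{2}$$

This is the convex problem solved by a soft-margin support vector machine. The perceptron convergence proof gives $\bar E\le2S$. That proof also works for adversarial sequences of questions, so one might expect it to be wasteful for random ones. Our main result is that it never wastes more than logarithms.

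### 1.3 A Preview

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for the complete training set, every $N$, every function $T:\{-1,1\}^N\to\{-1,1\}$ and every $t=m/N\ge2$,*

$$\frac{c\,S(t)}{(\ln t)^4}\le\bar E(t)\le2S(t).$$

*If $N\ge C(\ln t)^2$, the power $4$ can be replaced by $2$.*

The mechanism is as follows. The support vectors of (2) nearly cancel on average, so a student of moderate length can classify them well only by being nearly orthogonal to most of them. But they span almost all directions, and each update injects noise into almost all directions. The student must therefore grow until its signal exceeds its own noise, and growth costs mistakes.

Theorem 1 reduces learning exponents to statics. We say that a family of teachers has *exponent* $\beta$ if both the upper and the lower limit of $\bar E(t)$ as $N\to\infty$ are $t^{-\beta+o(1)}$ for large integer $t$. Answers to tied questions may be chosen arbitrarily.

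**Theorem 2.** *Let the training set be complete, and let $a_c=1.728\ldots$ solve $\zeta(a_c)=2$.*

*(a) The exponent is $\frac13$ if $\max_k|B_k|/|B|\to0$, and also if $B_k=k^{-a}$ with $\frac12<a<a_c$.*

*(b) It is $1$ if $B_k=k^{-a}$ with $a\ge a_c$, or if $B_k=e^{-k}$.*

*(c) Divide the inputs into blocks of fixed even size $b$, and let $T$ be the majority in the first block that is not tied. With $\pi_b=2^{-b}\binom b{b/2}$, the exponent is*

$$\beta_b=\frac{\ln(1/\pi_b)}{\ln(1/\pi_b)+2\ln(1+b/2)}.$$

No power law holds uniformly over teachers, but there is a uniform law.

**Theorem 3.** *For the complete training set, as $t\to\infty$ and uniformly in $N\ge\log_2t$,*

$$\max_{T\ \text{linearly separable}}\bar E(t)=t^{-(1+o(1))/\log_2\log_2t}.$$

Finally, let $\tilde D$ consist of $p=\alpha N$ independent uniform questions. The optimal margin is the minimum $\gamma_*$ of $|\langle fz\rangle|$ over weights $f\ge0$ with $\langle f\rangle=1$. If $\gamma_*>0$, the convergence theorem allows at most $N/\gamma_*^2$ updates.

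**Theorem 4.** *(a) Fix $\alpha_0,L\ge1$ and let $1\le\alpha\le\alpha_0$. There is $c=c(\alpha_0,L)>0$ such that the training set has the following property with probability tending to one as $N\to\infty$. For every labelling, and every $f\ge0$ and $\gamma\in[e^{-cN},c]$ with*

$$\langle f\rangle=1,\qquad\langle f^4\rangle\le L,\qquad|\langle fz\rangle|\le\gamma,$$

*the probability that (1) reaches zero training error within $cN/\gamma^2$ updates is at most $e^{-cN}$.*

*(b) There are absolute constants $c,C>0$ and $\alpha_1<2$ such that, for independent unbiased labels and fixed $\alpha\in(\alpha_1,2)$, the total number of updates lies between $cN/(2-\alpha)^2$ and $CN/(2-\alpha)^2$ with probability tending to one.*

Theorems 1–3 concern the time average. We make no claim about the error at an individual instant. Earlier work is discussed in section 6, and the results we quote are stated in the appendix as (A1)–(A7).

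## 2 Complete Training Sets: Arbitrary Teachers

### 2.1 A Sum Rule and the Upper Bound

Let $J_k$ be the weight vector after $k$ updates, and let $z_k$ be the example that caused the $k$-th update. Given the past, $z_{k+1}$ is uniform on the errors of $J_k$. The sequence ends if there are none, and statements about $J_k$ refer only to indices that are reached. Since $|z|^2=N$,

$$|J_k|^2-|J_{k-1}|^2=\frac1N\big[1-2(J_{k-1}\cdot z_k)_-\big].\tag{3}$$

In particular $|J_k|^2\le k/N$.

For any $V$, an update increases $NV\cdot J$ by at least $1-(1-V\cdot z)_+$. Taking expectations over $m$ questions gives

$$t\bar E-t\,h(V)\le|V|\sqrt{t\bar E}\le\tfrac12|V|^2+\tfrac12t\bar E .$$

Hence $\bar E\le2S$.

For the converse put

$$\Phi(J)=\langle(J\cdot z)_-\rangle,\qquad\Psi_k=E(J_k)+2\Phi(J_k)+\frac km .$$

Summing (3) and using $|J(m)|^2\ge0$ shows that the time average of $2\,\mathbb E\Phi$ is at most $\bar E$. The expected time average of $\Psi$ is therefore at most $3\bar E$, and

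$$\mathbb P\big(\Psi_k\ge\psi\text{ for all }k\le m\big)\ge\tfrac12\quad\Longrightarrow\quad\bar E\ge\psi/6.\tag{4}$$

Put $\ell=C_0\ln t$, where $C_0$ is a sufficiently large absolute constant. The vector $V=NJ_k$ has integer entries, so $h(V)=E(J_k)+N\Phi(J_k)$ and $S\le N^2\Psi_k$. By (4), this proves Theorem 1 when $N<2^{20}\ell^2$. For the rest of this section $N\ge2^{20}\ell^2$.

### 2.2 The Support Vectors

Let $V$ minimise (2). The optimality condition provides a function $g:\tilde D\to[0,1]$, equal to $1$ where $V\cdot z<1$ and to $0$ where $V\cdot z>1$, with $\langle gz\rangle=2V/t$. Its mass is

$$G=\langle g\rangle=h(V)+2|V|^2/t\ge S\ge1/t .$$

The last inequality follows from $h(V)\ge(1-|V|)_+$ and $t\ge2$. The weight $f=g/G$ thus satisfies

$$\langle f\rangle=1,\qquad f\le1/G\le t,\qquad|\langle fz\rangle|^2\le2/(tG).$$

Define the seminorm $\|J\|_f=\langle f\,|J\cdot z|\rangle$. From $|x|=2x_-+x$ we obtain

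$$\|J_k\|_f\le\frac{2\Phi(J_k)}G+\sqrt{\frac{2k}{mG}}.\tag{5}$$

So it suffices to keep $\|J_k\|_f$ away from zero. We first show that this seminorm detects nearly all directions.

**Lemma 1.** *There is an orthogonal projection $P$ of corank $d\le64\ell^2$ such that, whenever $|J|^2\le t$,*

$$|PJ|\le4\sqrt\ell\,\|J\|_f+2e^{-\ell/2}.$$

*Proof.* Write $Q=\langle f\xi\xi^{\sf T}\rangle=I+R$, where $R$ has zero diagonal. Hölder's inequality and (A3) give, for the Frobenius norm,

$$\|R\|_F^2=\langle f\,\xi^{\sf T}R\xi\rangle\le t^{1/\ell}\,\big\langle|\xi^{\sf T}R\xi|^\ell\big\rangle^{1/\ell}\le e\sqrt2\,\ell\,\|R\|_F .$$

Hence $\|R\|_F\le4\ell$, and at most $64\ell^2$ eigenvalues of $Q$ are below $\frac12$. Let $P$ project onto the other eigenspaces, so that $|PJ|\le2|QJ|$.

For a unit vector $v$, split the average $v\cdot QJ=\langle f(v\cdot\xi)(J\cdot\xi)\rangle$ according to whether $|v\cdot\xi|\le2\sqrt\ell$. By Hölder's inequality and (A1),

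$$v\cdot QJ\le2\sqrt\ell\,\|J\|_f+\sqrt6\,t\,e^{-\ell}|J|.$$

The last term is at most $e^{-\ell/2}$. ∎

### 2.3 The Noise Floor

Let $\tau$ be the first $k$ with $E(J_k)<e^{-\ell}$, and put $n=\lfloor2^{-20}N/\ell\rfloor\ge1$.

**Lemma 2.** *With probability at least $\frac78$, for all $k\le\min(\tau,m)$,*

$$|PJ_k|\ge\tfrac12\sqrt{\min(k,n)/N}.$$

*Proof.* Let $u_k$ be the unit vector along $PJ_{k-1}$, or zero if that vector vanishes. For $k\le\tau$ put

$$a_k=(u_k\cdot z_k)^2,\qquad b_k=|z_k-Pz_k|^2,$$

and set both to zero afterwards. For $k\le\tau$, the question behind $z_k$ has conditional density at most $e^\ell$. By (A2), the conditional means of $e^{a_k/4}$ and $e^{b_k/4}$ are at most $e^{2\ell}$ and $e^{\ell+d}$.

On a fixed window of $j$ consecutive indices, Markov's inequality therefore gives

$$\sum a_k\le16\ell j,\qquad\sum b_k\le Nj/2,\tag{6}$$

except with probability $2e^{-2\ell j}$. Impose (6) on the windows $[1,j]$ with $j\le n$, and on all windows of length $n$ in $[1,m]$. Since $m\le2^{21}\ell nt$, the total failure probability is below $\frac18$.

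Now fix one of these windows. Let $\rho$ be the value of $|PJ|$ at its end, and put $\varepsilon=\sum|u_k\cdot z_k|/N$. By (6),

$$\varepsilon^2\le16\ell j^2/N^2\le j/(32N).$$

One update decreases $|PJ|$ by at most $|u_k\cdot z_k|/N$. Hence $|PJ|\le\rho+\varepsilon$ throughout the window, including at its start. Summing

$$|PJ_k|^2-|PJ_{k-1}|^2=\frac2N|PJ_{k-1}|\,u_k\cdot z_k+\frac{N-b_k}{N^2}$$

gives $\rho^2\ge j/(2N)-2\varepsilon(\rho+\varepsilon)$. Thus $(\rho+\varepsilon)^2\ge15j/(32N)$, which implies $\rho\ge\frac12\sqrt{j/N}$. ∎

We must also exclude that learning is over before the noise has built up.

**Lemma 3.** *With probability at least $\frac34$, the conclusion of Lemma 2 holds and $E(J_k)\ge\frac1{64}$ for all $k\le n$.*

*Proof.* Let $\tau_1\le\tau$ be the first $k$ with $E(J_k)<\frac1{64}$. Put $\chi=\langle z\rangle$, so that $|\chi|\le1$. Suppose that $\tau_1\le n$ and that the conclusion of Lemma 2 holds. For $J=J_{\tau_1}$, (A1) and the inequality $\Phi(J)\le|J|\sqrt{E(J)}$ give

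$$\chi\cdot J=\langle|J\cdot z|\rangle-2\Phi(J)\ge\tfrac14|J|\ge\tfrac18\sqrt{\tau_1/N}.$$

Consequently

$$X:=\sum_{k\le\min(n,\tau_1)}\frac{|\chi\cdot z_k|}{\sqrt k}\ge\frac{\sqrt N}8 .$$

On the other hand, for $k\le\tau_1$ the conditional mean of $|\chi\cdot z_k|$ is at most $8$. So $\mathbb EX\le16\sqrt n$, and the last inequality has probability at most $128\sqrt{n/N}\le\frac18$. ∎

### 2.4 The Lower Bound

Work on the event of Lemma 3, on which $\tau>n$. For $k\le n$ we have $\Psi_k\ge\frac1{64}\ge S/64$.

For $n\le k\le\min(\tau,m)$, Lemma 2 gives $|PJ_k|\ge2^{-12}/\sqrt\ell$. Lemma 1 then gives $\|J_k\|_f\ge\sigma:=2^{-15}/\ell$. By (5),

$$\Phi(J_k)\ge\sigma G/4\qquad\text{or}\qquad k/m\ge\sigma^2G/8.\tag{7}$$

In either case $\Psi_k\ge\sigma^2G/8$.

The first alternative implies

$$E(J_k)\ge\frac{\Phi(J_k)^2}{|J_k|^2}\ge\frac{\sigma^2}{16t^3}\ge e^{-\ell}.$$

So if $\tau\le m$, the second alternative holds at $k=\tau$, and then at every later $k$.

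We have shown that $\Psi_k\ge\sigma^2S/8$ for all $k\le m$. By (4), $\bar E\ge\sigma^2S/48$. This completes the proof of Theorem 1. ∎

## 3 Complete Training Sets: Explicit Teachers

By Theorem 1, it suffices to find the exponent of $S$.

### 3.1 Gaussian and Power-Law Teachers

Let $y=B\cdot\xi$, with $|B|$ bounded, and put $\delta=t^{-1/3}$. Suppose that in the limit $N\to\infty$, with constants independent of $\delta$,

$$c\delta\le\Pr(|y|\le\delta)\le C\delta,\qquad\big|\langle z\,\mathbf 1[|y|\le\delta]\rangle\big|\le C\delta^2.\tag{8}$$

The choice $V=B/\delta$ gives $S=O(\delta)$. Conversely, every $g$ with values in $[0,1]$ satisfies $h(V)\ge\langle g\rangle-V\cdot\langle gz\rangle$, and hence

$$S\ge\langle g\rangle-\tfrac t4|\langle gz\rangle|^2 .$$

Taking for $g$ a small constant multiple of $\mathbf 1[|y|\le\delta]$ gives $S\ge c'\delta$. So (8) implies exponent $\frac13$.

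*Delocalised teachers.* Let $|B|=1$ and $\max|B_k|\to0$. Then $y$ becomes standard Gaussian. For smooth compactly supported $F$ we have $\langle\xi_kF(y)\rangle=B_k\langle F'(y)\rangle+O(B_k^2)$. Hence $|\langle\xi F(y)\rangle|$ tends to the modulus of the Gaussian average of $yF(y)$. By Bessel's inequality and $L^2$ approximation, this extends to $F(y)={\rm sgn}(y)\mathbf 1[|y|\le\delta]$, which proves (8).

*Power laws with $\frac12<a<a_c$.* The field converges in $L^2$ to the infinite sum $y=\sum_kk^{-a}\xi_k$, and

$$\langle e^{isy}\rangle=\prod_j\cos(sB_j),\qquad\langle\xi_ke^{isy}\rangle=i\sin(sB_k)\prod_{j\ne k}\cos(sB_j).$$

For large $|s|$, at least $c|s|^{1/a}$ indices have $|s|B_j\in[\frac12,1]$. Both expressions therefore decay faster than any power of $s$, the second in $\ell^2$ norm.

By Fourier inversion, $y$ has a bounded continuous density $p_0$, and $\langle\xi F(y)\rangle=\int F\,p_1$ for a Lipschitz $\ell^2$-valued function $p_1$. The vector in (8) converges, by Bessel's inequality, to

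$$\int_0^\delta[p_1(y)-p_1(-y)]\,dy=O(\delta^2).$$

It remains to show that $p_0(0)>0$. Write $y=Y_1+Y_2$, where $Y_2$ collects the indices divisible by a large integer $k_0$. Since $a<2$, for $k\ge2$ and $k_0\ge12$ we have

$$\sum_{j>k,\ k_0\nmid j}(k/j)^a\ge\frac{k^2}{k+1}-\frac{2k}{k_0}\ge1 .$$

Thus each weight of $Y_1-\xi_1$ is at most the sum of the later ones. A greedy choice of signs shows that the support of $Y_1-\xi_1$ is the full interval whose half-length is the sum of its weights.

Since $a<a_c$, that sum, which may be infinite, exceeds $1+\eta$ for some fixed $\eta>0$ and all large $k_0$. So the support of $Y_1$ contains $(-\eta,\eta)$. The variable $Y_2$ is distributed as $k_0^{-a}y$, so for large $k_0$ its continuous density is positive somewhere in that interval. Convolution gives $p_0(0)>0$, which proves Theorem 2(a).

In case (b) the first weight exceeds the sum of all others, so $T=\xi_1$ and $S=1/t$. ∎

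### 3.2 Hierarchical Teachers

Let $y_j$ be the sum over block $j$, and put $\rho=1+b/2$. The teacher in (c) is the perceptron with weight $\rho^{-j}$ on block $j$.

Give $V$ the weight $\rho^{n-j}$ on each block $j\le n$, and zero elsewhere. Its margin is at least $2$ unless the first $n$ blocks are all tied. Hence

$$S\le\pi_b^n+2b\rho^{2n}/t .$$

For the converse, fix $r$ and let $v_j$ be the mean weight of an arbitrary $V$ on block $j$. For $0\le r'\le r$, consider the event

$$y_1=\dots=y_{j-1}=0,\qquad y_j=2,\qquad y_{j+1}=\dots=y_{j+r'}=-b .$$

It has probability at least $2^{-b(r+1)}\pi_b^j$, and $T=1$ on it. If $h(V)<\frac122^{-b(r+1)}\pi_b^n$, Jensen's inequality on this event gives

$$v_j\ge\frac14+\frac b2\sum_{i=1}^{r'}v_{j+i}\qquad(j\le n,\ r'\le r).$$

Let $\rho_r\ge1$ solve $\frac b2\sum_{i=1}^r\rho_r^{-i}=1$. Downward induction gives $v_j\ge\frac14\rho_r^{\,n-r-j}$. Therefore, for every $n$ and large $N$,

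$$S\ge c_{b,r}\min(\pi_b^n,\ \rho_r^{2n}/t).$$

Optimise both bounds over $n$, and let $r\to\infty$, so that $\rho_r\to\rho$. This proves (c). ∎

## 4 Complete Training Sets: The Slowest Teachers

In this section $K\to\infty$, and all error terms are uniform in $N$ and $B$.

**Proposition 5.** *Every linearly separable teacher admits a vector $V$ with*

$$h(V)\le2^{1-K},\qquad|V|\le K^{(1/2+o(1))K}.$$

Rescale $B$ to a vector $w$ with

$$\Pr(|w\cdot\xi|<1)<2^{-K}\le\Pr(|w\cdot\xi|\le1).\tag{9}$$

Then $h(w)<2^{-K}$, and we may assume $|w|\ge1$. The difficulty is that $w$ can be arbitrarily long. We show that it lies near the span of a small integer lattice, and then shorten it within that span.

### 4.1 Integer Points near the Teacher's Axis

Put $\varphi(s)=\prod_i|\cos(\pi sw_i)|$. We average the identity

$$\Big(\frac{\sin(\pi y/8)}{\pi y/8}\Big)^2=4\int_{-1/4}^{1/4}(1-4|s|)e^{i\pi sy}ds$$

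over $y=w\cdot\xi$. The left side exceeds $0.8$ for $|y|\le1$, so (9) gives

$$\int_0^{1/4}\varphi(s)\,ds\ge2^{-K}/10.\tag{10}$$

Since $\varphi(s)\le\exp[-4\,{\rm dist}(sw,\mathbb Z^N)^2]$, the set

$$\mathcal S=\{s\in[0,\tfrac14]:{\rm dist}(sw,\mathbb Z^N)\le\sqrt K\}$$

has measure at least $2^{-K}/20$.

Put $q=\lceil\sqrt{\ln K}\,\rceil$ and $d_0=\lceil2K/\ln q\rceil$. Call an index set $I$ *free* if $|\sum_{i\in I}k_iw_i|\ge1$ for every nonzero integer vector with all $|k_i|\le q$.

The kernel $(\sin\pi s/\pi s)^2$ exceeds $\frac12$ on $[0,\frac14]$, and its Fourier transform is $(1-|\cdot|)_+$. For a free set, only the constant term of $\prod_{i\in I}\cos^{2q}(\pi sw_i)$ survives integration against this kernel. Hence

$$\int_0^{1/4}\prod_{i\in I}\cos^{2q}(\pi sw_i)\,ds\le2\Big[4^{-q}\binom{2q}q\Big]^{|I|}\le2q^{-|I|/2}.$$

If there were $2q$ disjoint free sets of size $d_0$, Hölder's inequality would bound the integral in (10) by $2e^{-K}$, a contradiction.

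Let $I_0$ be the union of a maximal disjoint family of free sets of size $d_0$. Let $I$ be a maximal free set outside $I_0$. Then $|I|<d_0$ and $|I_0|+|I|\le D:=2qd_0$. By maximality, every $i\notin I_0$ has a representation

$$w_i=\sum_{j\in I}M_{ij}\frac{w_j}{q!}+r_i,\qquad M_{ij}\in\mathbb Z,\quad|M_{ij}|\le q\,q!,\quad|r_i|<1 .$$

Let $\Lambda_1$ consist of the integer vectors whose coordinates outside $I_0$ form a vector of $M\mathbb Z^I$. This lattice has rank at most $D$.

Divide the torus $(\mathbb R/\mathbb Z)^I$ into cubes of side $1/H$, where $H=4d_0q\,q!$. The map $s\mapsto(sw_j/q!)_{j\in I}$ sends a subset of $\mathcal S$ of measure at least $H^{-d_0}2^{-K}/20=K^{-o(K)}$ into a single cube. Subtract from this subset one of its elements.

Each resulting $s$ has $|s|\le\frac14$ and ${\rm dist}(sw,\mathbb Z^N)\le2\sqrt K$. Moreover, each $sw_j/q!$ is within $1/H$ of an integer $n_j$. Then $|sw_i-(Mn)_i|<\frac12$ for $i\notin I_0$, so an integer point nearest to $sw$ lies in $\Lambda_1$. One such point serves a set of $s$ of measure at most $4\sqrt K/|w|$.

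Let $A$ be the linear map that fixes $w^\perp$ and sends $w$ to $\hat w=w/|w|$. We have shown that $\Gamma_1=A\Lambda_1$ has at least $|w|K^{-o(K)}$ points of length at most $3\sqrt K$. With $\Theta(\Gamma)=\sum_{x\in\Gamma}e^{-\pi|x|^2}$, this gives

$$\Theta(\Gamma_1)\ge|w|\,K^{-o(K)}.\tag{11}$$

### 4.2 The Densest Sublattice

Put $\theta=(\ln K)^2$. Choose a sublattice $\Gamma\subseteq\Gamma_1$, possibly $\{0\}$, that minimises $\det(\theta^2\Gamma)$. It is primitive. Let $d$ be its rank.

Every sublattice of $\theta^2(\Gamma_1/\Gamma)$ has determinant at least $1$, since otherwise its preimage would improve on $\theta^2\Gamma$. The same holds for the dual lattice $\theta^{-2}\Gamma^*$. Indeed, a primitive sublattice $\Gamma'$ of the dual satisfies

$$\det(\theta^2\Gamma\cap\Gamma'^\perp)=\det(\theta^2\Gamma)\det\Gamma' .$$

The reverse Minkowski theorem (A5) now yields

$$\Theta(\theta^3(\Gamma_1/\Gamma))\le\tfrac32,\qquad\Theta(\theta^{-1}\Gamma^*)\le\tfrac32.\tag{12}$$

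By the elementary rules in (A5),

$$\Theta(\Gamma_1)\le\frac{\Theta(\Gamma^*)}{\det\Gamma}\,\Theta(\Gamma_1/\Gamma)\le\frac{9\,\theta^{3D}}{4\det\Gamma}.$$

Since $\theta^{3D}=K^{o(K)}$, comparison with (11) gives $|w|\det\Gamma\le K^{o(K)}$.

Let $\Lambda=A^{-1}\Gamma\subseteq\mathbb Z^N$, and let $\Pi$ be the orthogonal projection onto its span $F$. Write $w=u+e$ with $u=\Pi w$. The determinant of $A^2=I-(1-|w|^{-2})\hat w\hat w^{\sf T}$, compressed to $F$, gives

$$|w|^2(\det\Gamma)^2=(\det\Lambda)^2\big(1+|e|^2-|e|^2/|w|^2\big).$$

The bracket is at least $\max(1,|e|^2)$. Therefore

$$\det\Lambda\cdot\max(1,|e|)\le K^{o(K)}.\tag{13}$$

We next bound the rank. Let $Y(\xi)$ be the projection of $A^{-1}\xi$ onto the span of $\Gamma$. It belongs to $\Gamma^*$, because $Ax\cdot Y(\xi)=x\cdot\xi$ is an integer for $x\in\Lambda$. Also

$$A^{-1}\xi=(I-\hat w\hat w^{\sf T})\xi+(w\cdot\xi)\hat w .$$

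By (A2), the projection of the first term is longer than $2\sqrt{d+K}$ with probability at most $e^{-K}$. Together with (9), this gives $|Y|\le3\sqrt{d+K}$ with probability at least $2^{-K-1}$.

By (12), the ball of that radius contains at most $\frac32e^{9\pi(d+K)/\theta^2}$ points of $\Gamma^*$. By (A4), $Y$ takes each value with probability at most $2^{-d}$. So

$$2^{-K-1}\le\tfrac32\,2^{-d}e^{9\pi(d+K)/\theta^2},\qquad\text{whence}\qquad d\le(1+o(1))K.\tag{14}$$

### 4.3 Shortening the Teacher

If $d=0$, then (13) allows $V=w$. Otherwise put $\lambda=\sqrt K\ln K$ and $R=1+\lambda|e|$. Call $\xi$ *typical* if $|\Pi\xi|\le\lambda$ and $|e\cdot\xi|\le\lambda|e|$. By (A2) and (14), the remaining questions have probability at most $e^{-\lambda^2/5}$.

The projections $y=\Pi\xi$ of typical questions belong to $\Lambda^*$. They span $F$, because a nonzero linear form vanishes on at most half of the cube.

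Consider the polyhedron of all $u'\in F$ that satisfy, for each such $y$,

$$u'\cdot y=u\cdot y\ \ \text{if }|u\cdot y|\le R,\qquad{\rm sgn}(u\cdot y)\,u'\cdot y\ge R\ \ \text{otherwise}.$$

It contains $u$ and contains no line, so it has a vertex $u'$. At this vertex, $d$ linearly independent vectors $y_j$ obey $|u'\cdot y_j|\le R$. They have length at most $\lambda$, and their determinant is at least $1/\det\Lambda$ in modulus. Cramer's rule and Hadamard's inequality give

$$|u'|\le dR\lambda^{d-1}\det\Lambda .$$

By (13) and (14), $V=u'+e$ has length at most $K^{(1/2+o(1))K}$.

For typical $\xi$, either $V\cdot\xi=w\cdot\xi$, or the two fields have the same sign and both have modulus at least $1$. Their losses in (2) therefore agree. The remaining questions contribute at most $(1+|V|)e^{-\lambda^2/10}\le2^{-K}$ to $h(V)$. This proves Proposition 5. ∎

### 4.4 The Worst-Case Curve

Put $K_t=\log_2t/\log_2\log_2t$ and fix $\varepsilon\in(0,1)$. Proposition 5 with $K=(1-\varepsilon)K_t$ gives, for large $t$,

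$$S\le2^{1-K}+t^{-\varepsilon/2}\le2^{2-K}.$$

Conversely, take the function in (A7), and turn its threshold into the weight of one extra input, so that it has $n=\lceil(1+\varepsilon)K_t\rceil$ inputs in all. Let the teacher ignore the other $N-n$ inputs.

Suppose that $h(V)<2^{-n-1}$. By Jensen's inequality, the restriction $V'$ of $V$ to the relevant inputs has margin at least $\frac12$ on all $2^n$ patterns. Rounding $2nV'$ gives an exact integer representation. Hence $|V|^2\ge n^{(1-o(1))n}\ge t$. It follows that $S\ge2^{-n-1}$.

So the largest value of $S$ is $2^{-(1+o(1))K_t}$. Since $(\ln t)^4=2^{o(K_t)}$, Theorem 1 gives Theorem 3. ∎

### 4.5 Summary in a Table

| Teacher | Time-averaged error |
|---|---|
| Any Boolean function, any $N$ | $S(t)$, within a factor $O((\ln t)^4)$ |
| Delocalised $B$ ($N\to\infty$) | $t^{-1/3+o(1)}$ |
| $B_k=k^{-a}$ with $\frac12<a<a_c$ ($N\to\infty$) | $t^{-1/3+o(1)}$ |
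| $B_k=k^{-a}$ with $a\ge a_c$, or $B_k=e^{-k}$ | $t^{-1+o(1)}$ |
| Blocks of size $b$ ($N\to\infty$) | $t^{-\beta_b+o(1)}$, with $\beta_2=\frac13$, $\beta_4\approx0.309$, $\beta_b\to\frac15$ |
| Slowest separable teacher ($N\ge\log_2t$) | $t^{-(1+o(1))/\log_2\log_2t}$ |

## 5 Incomplete Training Sets

With $p=\alpha N$ examples $z^1,\dots,z^p$, the student may have very few errors to choose from, and the argument of section 2.3 fails. We show instead that any approach to a state with small $\|J\|_f$ passes through states with many errors.

### 5.1 Sparse Combinations of Examples

For $x\in\mathbb R^p$ write

$$u(x)=\frac1N\sum_\mu x_\mu z^\mu,\qquad\|x\|=|x|/\sqrt N .$$

Put $b=9\sqrt{\alpha_0}$. By (A6), with probability tending to one,

$$|u(x)|\le b\|x\|,\qquad\langle(u(x)\cdot z)^2\rangle\le b^2\|x\|^2\qquad\text{for all }x.\tag{15}$$

**Lemma 4.** *There is $\kappa=\kappa(L)>0$ such that the following holds with probability tending to one, for each sufficiently small fixed $\delta>0$ and $n=\lfloor\delta N\rfloor$. For all labellings, all $f\ge0$ with $\langle f\rangle=1$ and $\langle f^4\rangle\le L$, and all $x$ with at most $2n$ nonzero entries,*

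$$\|u(x)\|_f\ge\kappa\|x\| .$$

*Proof.* Put $s=1/(16L)$. By Hölder's inequality, a fraction $s$ of the examples carries $f$-mass at most $\frac12$. So it suffices to show that $|u(x)\cdot z|\ge2\kappa\|x\|$ on all but a fraction $s$ of the examples. The labels can be absorbed into $x$, so we may take them all to be $+1$.

Fix a set $I$ of $2n$ indices and a vector $x$ supported on it, with $\|x\|=1$. The coordinates of $u(x)$ are independent. By (A1) and Hoeffding's inequality, at least $N/8$ of them have modulus at least $1/(2\sqrt N)$, except with exponentially small probability.

Given such a $u(x)$, (A4) shows that each example outside $I$ independently has $|u(x)\cdot z|<4\kappa$ with probability at most $C(\kappa+N^{-1/2})$. Choose $\kappa$ so that this is at most $s/8$ for large $N$. Then at most $sp/4$ of these examples do so, except with probability $2e^{-c'N}$. Here $c'>0$ does not depend on $\delta$.

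Choose $\varepsilon\in(0,1)$ with $b^2\varepsilon^2/(4\kappa^2)\le s/4$, and take an $\varepsilon$-net of the unit sphere for each $I$. For small $\delta$, the total number of points is at most $\binom p{2n}(3/\varepsilon)^{2n}\le e^{c'N/2}$. The estimate therefore holds at all of them.

By (15), passing from a net point to a vector within distance $\varepsilon$ changes at most $sp/4$ fields by more than $2\kappa$. Finally, $|I|\le sp/4$ for small $\delta$. ∎

### 5.2 The Number of Updates

Assume (15) and the conclusion of Lemma 4. Let $f$ and $\gamma$ be as in Theorem 4(a), with $c\le\kappa/(2b)$. Put $e_0=(\kappa/8b)^4/L$. We claim that, for any $J^*$ and any nonzero $x$ with at most $2n$ nonzero entries,

$$\|J^*\|_f\le\kappa\|x\|/8\quad\Longrightarrow\quad E(J^*+u(x))\ge e_0.\tag{16}$$

To see this, write $u=u(x)$. On the one hand,

$$\langle f(u\cdot z)_-\rangle=\tfrac12\big(\|u\|_f-u\cdot\langle fz\rangle\big)\ge\kappa\|x\|/4 .$$

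On the other hand, $(u\cdot z)_-\le|J^*\cdot z|$ wherever $J^*+u$ is correct. Hölder's inequality on the remaining examples gives

$$\langle f(u\cdot z)_-\rangle\le\|J^*\|_f+L^{1/4}\,b\|x\|\,E(J^*+u)^{1/4}.$$

Together these prove (16).

Take $\delta\le e_0/64$, and put $r=\frac12\sqrt{n/N}$ and $\sigma=\kappa r/8$. We next show that, for every $k\ge0$,

$$\mathbb P\big(J_{k+n}\text{ is reached and }\|J_{k+n}\|_f\le\sigma\big)\le4^{-n}.\tag{17}$$

Condition on the history up to $J_k$. The event is impossible unless some nonnegative integer vector $x^*$ with sum $n$ makes $J^*=J_k+u(x^*)$ satisfy $\|J^*\|_f\le\sigma$. Fix one such $x^*$. Let $x^j$ count how often each example is used in the next $j$ updates.

On the event in (17), Lemma 4 gives $\|x^n-x^*\|\le2\sigma/\kappa<r$. Let $j\le n$ be the first index with $\|x^j-x^*\|<r$, that is, with $|x^j-x^*|<\frac12\sqrt n$. The support of $x^*$ has at most $n$ elements. By the Cauchy–Schwarz inequality, at least $n/2$ of the first $j$ updates lie in this support.

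Each of these updates starts from a state $J^*+u(x^i-x^*)$ with $i<j$, which has error at least $e_0$ by (16). From such a state, the probability of choosing an example in the support of $x^*$ is at most $n/(e_0p)\le\frac1{64}$. A union bound over the positions of these updates gives $2^n64^{-n/2}=4^{-n}$. This proves (17).

By (16) with $J^*=0$, the process cannot end within $n$ updates. If it ends at $k\le\sigma^2N/\gamma^2$, then all fields are positive, and

$$\|J_k\|_f=J_k\cdot\langle fz\rangle\le\gamma\sqrt{k/N}\le\sigma .$$

Summing (17) over $k$ bounds the probability of this by $\sigma^2Ne^{2cN}4^{-n}$. Since $\sigma$ is bounded away from zero, a sufficiently small $c$ gives Theorem 4(a). ∎

### 5.3 Learning Times near Capacity

For random labels, the $z^\mu$ are the columns of an $N\times p$ matrix $Z$ of independent signs. Put $\Delta=\alpha^{-1/2}-2^{-1/2}$, which is of order $2-\alpha$. We apply (A6) twice, with $g$ a standard Gaussian vector in $\mathbb R^p$.

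First let $\Omega$ be the set of nonnegative unit vectors. Its excess width is at least $\sqrt N-\mathbb E|g_-|\ge\Delta\sqrt p$. Convex weights have Euclidean norm at least $p^{-1/2}$, so $\gamma_*\ge\Delta/2$ with high probability. There are then at most $4N/\Delta^2$ updates.

Next let $\Omega$ be the convex set of vectors $f/(3\sqrt p)$ with $f\ge0$, $\langle f\rangle=1$ and $\langle f^4\rangle\le81$. Its excess width is

$$\frac{\sqrt p}3\;\mathbb E\min_f\Big(\sqrt{\langle f^2\rangle/\alpha}+\langle gf\rangle\Big).$$

By the Cauchy–Schwarz inequality, the expectation is at least $\Delta-o(1)$. The choice $f=g_-/\langle g_-\rangle$ has $\langle f^4\rangle\to6\pi^2<81$. Using it when it is admissible, and $f=1$ otherwise, shows that the expectation is at most $\sqrt\pi\,\Delta+o(1)$.

So with high probability some admissible $f$ has $|\langle fz\rangle|\le2\Delta$. Part (a) with $\gamma=2\Delta$ gives the lower bound in Theorem 4(b). ∎

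## 6 Bibliographical Notes

The Gaussian theory and its $t^{-1/3}$ law are reviewed in [1], which also contains the remarks on pathological weights that prompted this work. For delocalised teachers that theory gives the prefactor as well, and our Theorem 2(a) only recovers the exponent. Baum [2] proved a polynomial upper bound for inputs uniform on the sphere. For smooth single neurons, Gaussian universality and its failure for sparse targets are studied in [3].

The upper bound in Theorem 1 is classical. It is the convergence theorem [4] in its soft-margin form [5, 6]. Servedio [7] proved that some threshold functions are hard for the perceptron even with uniform binary inputs. The use of integer weights, which settles small $N$ in section 2.1, is the standard route to such worst-case results. We know of no earlier lower bound that matches the mistake bound for each teacher separately. The idea that gradient noise forces the weights to grow appears as a scaling argument in [8].

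The capacity $\alpha=2$ is due to Cover [9], and the optimal margin was calculated by Gardner [10]. Opper [11] obtained a quadratic divergence of the learning time by replica methods, for a variant of the rule that seeks optimal stability. Theorem 4(b) concerns the plain rule (1).

The closest predecessor of Proposition 5 is the robust Chow theorem of De, Diakonikolas, Feldman and Servedio [12]. By convex duality it gives $|V|\le2^{O(K^3)}$. Those authors also note the obstruction of size $K^{\Omega(K)}$ that comes from Håstad's function [13]. Section 4.1 uses the Fourier method of Halász [15] and the dissociated sets of Tao and Vu [16]. The passage to a sublattice of least determinant comes from the theory of stable lattices, as used in [17]. The vertex argument of section 4.3 goes back to [18].

## Appendix: Inequalities and Quoted Results

In (A1)–(A4), $\xi$ is uniform on the cube.

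**(A1)** For a unit vector $v$ we have $\langle(v\cdot\xi)^4\rangle\le3$ and $\Pr(|v\cdot\xi|>s)\le2e^{-s^2/2}$. The inequalities of Hölder and of Paley and Zygmund then give $\langle|v\cdot\xi|\rangle\ge1/\sqrt3$ and $\Pr(|v\cdot\xi|\ge\frac12)\ge\frac3{16}$.

**(A2)** If $M$ has rank at most $d$ and operator norm at most $1$, then $\langle e^{|M\xi|^2/4}\rangle\le2^{d/2}$. Indeed, for standard Gaussian $g$,

$$\langle e^{|M\xi|^2/4}\rangle=\mathbb E_g\langle e^{g\cdot M\xi/\sqrt2}\rangle\le\mathbb E_g\,e^{|M^{\sf T}g|^2/4}\le2^{d/2}.$$

**(A3)** Hypercontractivity [19]: a polynomial $F$ of degree at most two satisfies $\|F\|_q\le(q-1)\|F\|_2$ for $q\ge2$.

**(A4)** A linear map of rank $d$ takes any given value with probability at most $2^{-d}$ [20]. To see this, condition on all inputs except $d$ with independent columns. If $j$ coefficients of $v$ have modulus at least $a$, then $v\cdot\xi$ lies in any open interval of length $2a$ with probability at most $j^{-1/2}$ [21].

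**(A5)** Determinants and duals of lattices are taken in their spans, and $\det\{0\}=1$. A sublattice $\Gamma\subseteq\Gamma_1$ is primitive if it contains all points of $\Gamma_1$ in its span. In that case $\Gamma_1/\Gamma$ denotes the projection of $\Gamma_1$ onto $\Gamma^\perp$, and $\det\Gamma_1=\det\Gamma\,\det(\Gamma_1/\Gamma)$. Poisson summation gives, for $s\ge1$,

$$\Theta(\Gamma)=\frac{\Theta(\Gamma^*)}{\det\Gamma},\qquad\Theta(\Gamma)\le s^{{\rm rank}\,\Gamma}\,\Theta(s\Gamma),\qquad\Theta(\Gamma_1)\le\Theta(\Gamma)\,\Theta(\Gamma_1/\Gamma).$$

The reverse Minkowski theorem [17] states the following. If $\Gamma$ has rank at most $D$ and all its sublattices have determinant at least $1$, then $\Theta(\theta\Gamma)\le\frac32$ for $\theta\ge10(\log D+2)$.

**(A6)** Let $Z$ be an $N\times p$ matrix of independent signs, with $p\ge N\to\infty$. Its norm is at most $3\sqrt p$ with probability tending to one [22]. For a nonempty closed subset $\Omega$ of the unit ball of $\mathbb R^p$, define the excess width

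$$W=\mathbb E_g\min_{x\in\Omega}\big(\sqrt N|x|+g\cdot x\big).$$

Suppose that $p/N$ is bounded and $W\ge\varrho\sqrt N$ for a fixed $\varrho>0$. Then, with probability tending to one, $\min_\Omega|Zx|\ge(1-o(1))W$. If $\Omega$ is convex, then also $\min_\Omega|Zx|\le(1+o(1))W$ [23].

**(A7)** For every $n$ there is a threshold function of $n$ binary inputs such that each of its integer representations has a weight of modulus at least $n^{(1/2-o(1))n}$ [13, 14].
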